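# How many subjects are needed to find a covariate-related subnetwork when edges are arbitrarily dependent?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Subnetwork analysis aims to detect effects that are too weak to detect edge by edge. Its theory mostly assumes independent edges, whereas connectome edges are strongly dependent. We allow arbitrary unknown dependence. We assume only symmetric noise with edge variances at most one; case–control differences are symmetric under a location-shift model.

Suppose a covariate shifts every edge within an unknown set of $k$ out of $n$ nodes by $\delta$, and the average connectivity of that set has standardized effect at least $\Delta$. For $\delta\le\Delta\le\min(1,\delta k/5)$ and $k^2\le n^{1-\eta}$ with fixed $\eta>0$, we prove that the minimax sample size for detection has order
$$\frac{\log n}{\delta\Delta}.$$
We also determine the minimax sample size for recovering the nodes to a given accuracy. The upper bounds come from a short list that contains every well-separated subnetwork and whose length is bounded independently of subnetwork size. The list gives simultaneous confidence intervals and strong family-wise error control. In contrast, tests that are monotone in the edge weights can fail to improve on the Bonferroni rate. For Gaussian noise and large subnetworks with known size and effect parameters, we also give a polynomial-time estimator.

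*Keywords:* Brain connectome; Dependent edges; Minimax sample size; Subnetwork inference; VC dimension.

## 1. INTRODUCTION

A clinical condition may alter many connections among a group of brain regions while altering each only slightly. The network-based statistic (NBS) of Zalesky *and others* (2010) and the SICERS procedure of Chen *and others* (2024) therefore pool evidence over a subnetwork selected from the data. Chen *and others* justify this by showing that a null graph with independent edges is very unlikely to contain a large dense subgraph.

Connectome edges are far from independent (Chen *and others*, 2020; Kim *and others*, 2019), and correlated noise readily produces large dense subgraphs. Permutation preserves the level of a test under the global null, but does not ensure power. This leaves a basic question. If the dependence is unknown, does searching for subnetworks reduce the number of subjects needed, and by how much?

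With independent entries, detection and recovery thresholds are well understood (Butucea and Ingster, 2013; Arias-Castro and Verzelen, 2014; Hajek *and others*, 2017). Recent work gives nonasymptotic rates, sharp risks and results for heterogeneous signals, still with independent entries (Knight and Chhor, 2026; Goswami and Mukherjee, 2026; Oren-Loberman *and others*, 2026). Results allowing dependence concern sparse vectors with structured correlation (Hall and Jin, 2010), matrices with row and column covariances (Zhang and Mondelli, 2024), or parametric models built on a parcellation (Kim *and others*, 2019). We know of no previous minimax rate for an unknown subnetwork under unrestricted dependence.

Two benchmarks describe our answer. Edge-wise testing with a Bonferroni correction takes order $\log n/\delta^2$ subjects. If the subnetwork belongs to a given atlas of polynomially many candidates, order $\log n/\Delta^2$ suffices. In the range stated in the Summary, *the optimal sample size for an unknown subnetwork is the geometric mean of these two*.

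This article makes three contributions. First, we construct a short list containing the true subnetworks exactly, even when the data cannot single them out. Second, we use it for simultaneous inference and prove matching lower bounds. Third, we show that neither monotone statistics nor high density alone can deliver this gain. All proofs are in the supplementary material below.

## 2. METHODS

### 2.1. Background: replicated connectomes with dependent edges

Let $V=\{1,\dots,n\}$, $n\ge4$, and let $E(K)$ be the set of node pairs within $K\subseteq V$. We observe independent, identically distributed arrays indexed by $E(V)$:
$$Y^s=B+W^s,\quad s=1,\dots,S,\qquad W^s\overset{d}{=}-W^s,\qquad \max_e\operatorname{Var}(W^s_e)\le1. \tag{2.1}$$
The array $B$ holds the covariate effects. The noise law is otherwise unknown, and may depend on $B$. The variance bound only fixes the units.

For example, let $Y^s$ be the difference between the connectomes of the $s$th case and the $s$th control. If the two populations differ by a shift, then $W^s$ is a difference of independent copies and hence symmetric. Section 4.3 covers other designs.

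### 2.2. The subnetwork model

For an array $X$, write $X(K)$ for its average over $E(K)$, and $X(P,Q)$ for its average over edges between disjoint sets $P$ and $Q$. Let $\tau(K)$ be the standard deviation of $W(K)$. The *network effect size* of $K$ is $B(K)/\tau(K)$.

For $d\ge2$, a *$d$-split* is an unordered pair $\{P,Q\}$ of disjoint sets of $d$ nodes. Its contrast is
$$\Gamma_{P,Q}(X)=X(P)+X(Q)-2X(P,Q).$$
A set $K$ *induces* the split if $K\cap(P\cup Q)$ is $P$ or $Q$. Define the *separation*
$$\gamma_d(K)=\min\{\Gamma_{P,Q}(B):K\text{ induces the }d\text{-split }\{P,Q\}\},$$
with $\min\emptyset=\infty$.

The main example has $B\ge0$, $B_e\ge\delta$ within $K$, and no effect between $K$ and its complement. Then $\gamma_d(K)\ge\delta$ for every $d$, however many other subnetworks are present. Decreased connectivity is handled by changing the sign of $Y$.

### 2.3. A combinatorial property of split contrasts

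Our substitute for the independent-edge quasi-clique bound is deterministic.

**LEMMA 2.1** Let $|D|=2d$ and let $\{P,Q\}$ be a uniformly random $d$-split of $D$. For every fixed array $X$,
$$\mathbb E\,\Gamma_{P,Q}(X)=0,\qquad \mathbb E\,\Gamma_{P,Q}(X)^2\le\frac{48}{d^2}\cdot\frac1{|E(D)|}\sum_{e\in E(D)}X_e^2 .$$

Thus a typical contrast has noise of order $1/d$ under every dependence structure, just as under independence. The splits induced by the true subnetwork may be much noisier. We therefore use the lemma to eliminate false splits.

### 2.4. Extracting a short list of subnetworks

Fix $\alpha\in(0,1)$ and put
$$\Lambda=\lceil\log(n/\alpha)\rceil,\qquad T_d=96d\Lambda,\qquad r_d=40\sqrt{d\Lambda/S}.$$
Call $d\ge2$ *admissible* if $2T_d\le S$.

Divide the sample into two halves. Within either half, form $T_d$ batches of size $\lfloor S/(2T_d)\rfloor$. For a linear functional $f$, evaluate $f$ at the batch means. The values of ranks $T_d/4$ and $3T_d/4+1$ form the *quartile interval* for $f(B)$.

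> **Algorithm 1: List extraction**
>
> **Input:** the first half of the data and an admissible $d$.
>
> 1. Compute the quartile interval for the contrast of every $d$-split.
> 2. For each set $D$ of $2d$ nodes, *forbid* the split of $D$ with the smallest upper limit, breaking ties by a fixed rule.
>
> **Output:** the family $\mathcal L_d$ of subsets of $V$ that induce no forbidden split.

**THEOREM 2.2** For any data, $|\mathcal L_d|\le n^{2d}$, and $\mathcal L_d$ can be computed in $Sn^{O(d)}$ operations. Under (2.1), with probability at least $1-\alpha$, simultaneously for all admissible $d$,
$$\mathcal L_d\supseteq\Big\{K:\gamma_d(K)>280\sqrt{\Lambda/(dS)}\Big\}.$$

An exhaustive search over sets of $k$ nodes pays a multiplicity cost of $\log\binom nk$. Searching the list costs at most $2d\log n$, whatever $k$ is.

Several ingredients have precedents. The intervals are related to those of Hartigan (1969) and to median-of-means estimation. Lists are used in robust estimation by Charikar *and others* (2017), and communities in a fixed graph are enumerated by Arora *and others* (2012). Bousquet *and others* (2021) obtain classes of small VC dimension by excluding one pattern on each tuple. Here Lemma 2.1 makes such an exclusion reliable even when individual edges are insignificant.

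### 2.5. Testing the listed subnetworks

The second half of the data validates the list, as in Wasserman and Roeder (2009).

> **Algorithm 2: Subnetwork inference**
>
> **Input:** the second half of the data and the lists $\mathcal L_d$ for all admissible $d$.
>
> 1. For each $K\in\mathcal L_d$ with $|K|\ge2$, report the quartile interval for $B(K)$ based on $T_d$ batches.
> 2. Let $\underline B(K)$ be the largest lower limit reported for $K$.
>
> **Output:** the intervals, with $K$ declared significant if $\underline B(K)>0$.

**THEOREM 2.3** Under (2.1), the following hold together with probability at least $1-\alpha$.

(a) Every reported interval contains its target. In particular, the family-wise error rate for the hypotheses $B(K)\le0$ is strongly controlled.

(b) Suppose $0<\delta\le h\le1$, $d=\lceil8h/\delta\rceil$ and
$$S\ge\frac{14400\,\Lambda}{\delta h}.$$
Then every $K$ with $|K|\ge2$ and $\gamma_d(K)\ge\delta$ receives an interval contained in $B(K)\pm h\tau(K)$.

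The procedure needs no knowledge of sizes, effects or covariances. If $\delta$ and $h$ are specified, it suffices to run the single value of $d$ in (b).

## 3. OPTIMALITY AND BENCHMARKS

Let $\mathcal P_0$ consist of all models (2.1) with $B=0$. Let $\mathcal P_1$ consist of those with
$$B=\delta\mathbf 1_{E(K)},\qquad |K|=k,\qquad \tau(K)\le\delta/\Delta$$
for some $K$. Write $\operatorname{err}(\hat K,K)$ for the number of misclassified nodes.

Let $S_{\rm det}$ be the smallest $S$ for which some test has level $1/8$ over $\mathcal P_0$ and power at least $7/8$ over $\mathcal P_1$. Let $S_{\rm rec}(\varepsilon)$ be the smallest $S$ for which some estimator has $\operatorname{err}(\hat K,K)\le\varepsilon k$ with probability at least $7/8$ throughout $\mathcal P_1$.

**THEOREM 3.1 (Geometric-mean law)** Fix $\eta\in(0,1)$. Let $n\ge n_0(\eta)$ and $0<\delta\le\Delta\le\min(1,\delta k/5)$.

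(a) If $k^2\le n^{1-\eta}$, then
$$S_{\rm det}\asymp\frac{\log n}{\delta\Delta}.$$

(b) If $k\le n^{1-\eta}$ and $0<\varepsilon\le1/2$, then
$$S_{\rm rec}(\varepsilon)\asymp\frac{\log n}{\delta\max(\delta,\varepsilon\Delta)}.$$

The implied constants depend only on $\eta$. The upper bounds hold for every $k\le n$. The lower bounds hold even for Gaussian noise with a known covariance.

Independent edges of unit variance give a network effect size of order $\delta k$, so the condition $\Delta\le\delta k/5$ extends, up to a constant, as far as independence. At that end, (a) is the classical rate $\log n/(k\delta^2)$.

In general, the average over $K$ is as precise as an average of $(\Delta/\delta)^2$ independent edges. The saving over Bonferroni is the square root of this number. Part (b) shows that the saving persists for approximate recovery, but disappears in the worst case for exact recovery.

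*Comparison with density-based methods.* Call a test *monotone* if adding the same nonnegative array to every $Y^s$ cannot decrease its rejection probability. Examples are the one-sided NBS, largest quasi-clique and scan statistics, computed from edge-wise means or $t$-statistics and compared with fixed critical values. Exact null quantiles are allowed.

**PROPOSITION 3.2** Fix $\eta\in(0,1)$ and let $n\to\infty$, with $k\ge2$, $k^2\le n^{1-\eta}$ and $S\le\eta\log n/(2\delta^2)$. Let $\xi_i,\zeta_{ij}$ be independent standard normal variables.

(a) Take $W_{ij}=(\xi_i+\xi_j)/2+\zeta_{ij}/\sqrt2$. Each alternative $B=\delta\mathbf 1_{E(K)}$, $|K|=k$, has network effect size $\delta\sqrt{k-1}$. Yet every monotone level-$\alpha$ test has power at most $\alpha+o(1)$ against one of them.

(b) Fix a set $K_0$ of $k$ nodes. Take $W_{ij}=\xi_j$ for $i\in K_0$, $j\notin K_0$, and zero noise elsewhere. Let $B$ equal $\delta$ between $K_0$ and a disjoint $k$-set $K_1$, and zero elsewhere. More than half of the edges in $K_0\cup K_1$ are affected, and its network effect size is $\delta\sqrt k$. Yet every level-$\alpha$ test has power at most $\alpha+o(1)$ for some $K_1$.

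In (a), Algorithm 2 succeeds with order $\log n/(\delta^2\sqrt k)$ observations when $\delta\sqrt k\le1$. Ordinary regional random effects therefore cost every monotone test a factor of order $\sqrt k$. Part (b) shows that separation cannot be replaced by density alone.

## 4. APPLICATIONS TO CONNECTOME MODELS

### 4.1. Several subnetworks

Following Chen *and others* (2024), let $V_1,\dots,V_C$ be disjoint subnetworks of at least two nodes each, with $C$ unknown.

**COROLLARY 4.1** Suppose $B_e\ge\delta_c>0$ on $E(V_c)$, and $B=0$ outside these blocks. Let $\varepsilon\in(0,1)$, and suppose $V_c$ has network effect size at least $\Delta_c$, where $\delta_c\le\varepsilon\Delta_c\le1$. If
$$S\ge14400\,\Lambda/\min_c(\varepsilon\delta_c\Delta_c),$$
then, with probability at least $1-\alpha$, every $V_c$ is reported with $\underline B(V_c)\ge(1-\varepsilon)B(V_c)$.

Choose disjoint significant sets maximizing $\sum|E(K)|\underline B(K)^2$, and put $\hat B=\sum\underline B(K)\mathbf 1_{E(K)}$. On the same event,
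$$\|\hat B-B\|_2^2\le\|B^*-B\|_2^2+2\varepsilon\|B^*\|_2^2,\qquad B^*=\sum_cB(V_c)\mathbf 1_{E(V_c)}.$$

The sample size does not depend on $C$.

### 4.2. Partly affected subnetworks

Separation also tolerates randomly missing and background effects.

**PROPOSITION 4.2** Let the $B_e$ be independent with values in $\{0,\beta\}$, $\beta>0$. Suppose $B_e=\beta$ with probability $q$ within the blocks and $p<q$ elsewhere. For each $d\ge72\Lambda/(q-p)^2$, with probability at least $1-\alpha$, all blocks satisfy $\gamma_d(V_c)\ge\beta(q-p)/2$.

Theorems 2.2 and 2.3 then apply conditionally on $B$ at such values of $d$.

### 4.3. General covariates

Consider a linear model with fixed covariates, including confounders, and i.i.d. error arrays. Pair the subjects, take differences, and fit least squares within each batch. Each batch estimate equals $B+\sum_sw_sW^s$, where the $W^s$ are symmetric error differences.

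Suppose each batch design has full rank and $\sum_sw_s^2\le4\kappa T_d/S$. Then the guarantees of Theorems 2.2 and 2.3 hold for that admissible $d$, with $S/\kappa$ in place of $S$. Their proofs use only the independence, symmetry and variances of the batch estimates.

### 4.4. Large subnetworks in polynomial time

At the optimal detection sample size, Algorithm 1 takes $Sn^{O(\Delta/\delta)}$ operations. For large subnetworks there is a faster method.

**THEOREM 4.3** Consider $\mathcal P_1$ with Gaussian noise of unknown covariance. Let $k$ and $0<\delta\le\Delta\le1$ be given, let $\varepsilon\in(0,1)$, and suppose $k\ge72/\varepsilon$. A polynomial-time estimator achieves $\operatorname{err}(\hat K,K)\le\varepsilon k$ with probability at least $0.95$ whenever
$$S\ge\kappa_\varepsilon\left\{\frac{n\sqrt{\log n}}{k\delta\Delta}+\Big(\frac{n\Delta}{k\delta}\Big)^2+\frac{\log n}{\Delta^2}\right\}, \tag{4.1}$$
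where $\kappa_\varepsilon$ depends only on $\varepsilon$.

If $k$ is a fixed fraction of $n$, $\varepsilon$ is fixed and $\Delta\le\delta^{1/3}$, the right side is $O\{\log n/(\delta\Delta)\}$. We do not claim a matching lower bound in this regime.

## 5. DISCUSSION

Subnetwork structure reduces the required sample size even when the dependence is unknown. In the range of Theorem 3.1, the worst-case cost is determined by two familiar quantities: the effect size of an edge and that of the network average.

The result has limits. The constants are too large for direct use in present studies, and we report no numerical experiments. Separation can fail when subnetworks have opposite signs or when effects lie only between two systems. For $\Delta>1$ the upper bounds at $\Delta=1$ remain valid, but we have not shown that they are sharp. Particular covariance structures may also permit better rates than the worst case.

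## SUPPLEMENTARY MATERIAL

### S1. Proof of Lemma 2.1

Write $\Gamma_{P,Q}(X)=\sum_e\omega_eX_e$, where $\omega_e=2/\{d(d-1)\}$ within a part and $\omega_e=-2/d^2$ across parts. The coefficients at each node sum to zero. By symmetry, $\mathbb E\omega_e=0$.

Let $a_0,a_1,a_2$ be the values of $\mathbb E\omega_e\omega_f$ for equal, adjacent and disjoint edges. Label $D$ as $\{1,\dots,2d\}$. Multiplying $\sum_{j\ne1}\omega_{1j}=0$ by $\omega_{12}$ or $\omega_{23}$ and taking expectations gives
$$a_0+(2d-2)a_1=0,\qquad 2a_1+(2d-3)a_2=0.$$
Each absolute row sum of the matrix $(\mathbb E\omega_e\omega_f)$ is therefore
$$a_0+2(2d-2)|a_1|+\binom{2d-2}2|a_2|=4a_0.$$
Hence $\mathbb E\Gamma_{P,Q}(X)^2\le4a_0\sum_eX_e^2$. Finally,
$$|E(D)|\,a_0=\sum_e\omega_e^2=\frac4{d(d-1)}+\frac4{d^2}\le\frac{12}{d^2}. \tag{S.1}$$
∎

### S2. Proofs of Theorems 2.2 and 2.3

*Size and computation.* The lemma of Sauer (1972) and Shelah (1972) states that a family of subsets of $V$ shattering no $m$-set has at most $\sum_{i<m}\binom ni$ members. On each $2d$-set, $\mathcal L_d$ misses the patterns given by the forbidden split. Thus $|\mathcal L_d|\le\sum_{i<2d}\binom ni\le n^{2d}$.

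The same bound applies to the subsets of $\{1,\dots,i\}$ inducing no forbidden split inside $\{1,\dots,i\}$. Construct these families successively, trying both extensions of each member and checking at most $n^{2d}$ splits. This gives the running time.

*Accuracy of the intervals.* Fix a linear functional $f$, and let $v$ be the standard deviation of $f(W)$. Call its interval *good* if it contains $f(B)$ and lies within $f(B)\pm r_dv$.

Write $T=T_d$. The batch size $b$ satisfies $b\ge S/(4T)$, so $r_d\ge2/\sqrt b$. By symmetry, a batch value exceeds $f(B)$ with probability at most $1/2$. By symmetry and Chebyshev's inequality, it is below $f(B)-r_dv$ with probability at most $1/8$.

Hoeffding's inequality shows that the lower limit exceeds $f(B)$ with probability at most $e^{-T/8}$. It is below $f(B)-r_dv$ with probability at most $e^{-T/32}$. Treating the upper limit likewise,
$$\mathbb P(\text{the interval is not good})\le4e^{-3d\Lambda}\le4\alpha n^{-3d}. \tag{S.2}$$

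For each $d$, each algorithm computes at most $n^{2d}$ intervals. Conditional on the first half, the functionals in Algorithm 2 are fixed. All intervals are therefore good except with probability at most $8\alpha\sum_{d\ge2}n^{-d}\le\alpha$. We work on this event.

*Containment.* Fix a $2d$-set $D$. Apply Lemma 2.1 to $W$ and take expectations. The average of $\operatorname{Var}\Gamma_{P,Q}(W)$ over splits of $D$ is at most $48/d^2$, so the average standard deviation is at most $7/d$. The average of $\Gamma_{P,Q}(B)$ is zero.

Consequently, the average upper limit, and hence the smallest, is at most $7r_d/d$. Since the intervals cover their targets, every forbidden split satisfies
$$\Gamma_{P,Q}(B)\le7r_d/d=280\sqrt{\Lambda/(dS)}.$$
A set with greater separation induces no forbidden split. This proves Theorem 2.2.

*Inference.* Theorem 2.3(a) holds because all intervals are good. In (b), $d\le9h/\delta$ gives $S\ge1600d\Lambda/h^2$. Thus $d$ is admissible, $r_d\le h$, and $7r_d/d\le7\delta/8$. Every $K$ with $\gamma_d(K)\ge\delta$ is listed, and its good interval has the required accuracy. ∎

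### S3. Proof of Theorem 3.1

*Upper bounds.* Take $\alpha=1/8$. Under $\mathcal P_1$, $\gamma_d(K)\ge\delta$ for every $d$.

For detection, reject if any set is significant. Theorem 2.3(a) controls the level. Apply part (b) with $(\delta/2,\Delta/2)$ in place of $(\delta,h)$. With $O\{\log n/(\delta\Delta)\}$ observations, it gives $\underline B(K)\ge\delta/2$.

For recovery, first suppose $\varepsilon\Delta\ge\delta$. Applying (b) with $(\delta/3,\varepsilon\Delta/3)$ gives $\underline B(K)\ge(1-\varepsilon/3)\delta$. Let $\hat K$ maximize $|E(K')|^{1/2}\underline B(K')$ over reported sets $K'$. This is the single-block $\ell_0$ criterion of Chen *and others* (2024) at $\lambda_0=1/2$, applied to lower confidence limits.

Put $\hat k=|\hat K|$ and $j=|\hat K\cap K|$. Since $\underline B(\hat K)\le B(\hat K)$,
$$1-\frac\varepsilon3\le\frac{\binom j2}{\sqrt{\binom k2\binom{\hat k}2}}\le\frac jk\cdot\frac j{\hat k}.$$
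Both factors on the right are at least $1-\varepsilon/3$. Hence $k-j\le\varepsilon k/3$ and $\hat k-j\le2\varepsilon k/3$.

If $\varepsilon\Delta<\delta$, compute quartile intervals for individual edges with $d=2$. For $S>3200\Lambda/\delta^2$ we have $r_2<\delta$. By (S.2), with probability at least $7/8$ the edges with positive lower limits are exactly $E(K)$.

*A least favorable family.* Given an integer $1\le\ell\le k$, set
$$f=\ell/k,\qquad d=\lceil5f\Delta/\delta\rceil,\qquad N=\lfloor n/k\rfloor.$$
The condition $\Delta\le\delta k/5$ ensures $d\le\ell$. Choose positive integers $g_1,\dots,g_d\le2\ell/d$ with sum $\ell$.

Take a core $K_0$ of $k-\ell$ nodes and groups $V_{a,t}$ of $g_a$ nodes, for $a\le d$ and $t\le N$, all disjoint. They fit because $k-\ell+N\ell\le n$. For $z$ uniform on $\{1,\dots,N\}^d$, put
$$K_z=K_0\cup\bigcup_{a=1}^dV_{a,z_a}.$$
Define the noise using independent variables:

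- All edges between two given groups, or within one group, share one $N(0,1)$ variable.
- All edges between the core and a given group share one $N(0,1/d)$ variable.
- The remaining edges have no noise.

This law does not depend on $z$. The informative part of each observation consists of one Gaussian coordinate for each shared variable.

In $W(K_z)$, variables of the first kind have weights at most $(2\ell/d)^2/\binom k2\le16f^2/d^2$, with sum at most one. Those of the second kind have weights at most $2g_a/k\le4f/d$, with sum at most $2f$. Therefore
$$\tau(K_z)^2\le\frac{16f^2}{d^2}+\frac{8f^2}{d^2}\le\frac{\delta^2}{\Delta^2},$$
and each model with $B=\delta\mathbf 1_{E(K_z)}$ belongs to $\mathcal P_1$.

*Detection lower bound.* Take $\ell=k$, so the core is empty and $d\le6\Delta/\delta$. Compare the mixture over $z$ with the null having the same noise.

Independent $z,z'$ agree in $J\sim\mathrm{Bin}(d,1/N)$ coordinates. Their means then share at most $J(J+1)/2\le dJ$ shifted Gaussian coordinates. The Gaussian second-moment identity gives
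$$1+\chi^2\le\mathbb Ee^{S\delta^2dJ}\le\exp\big(de^{S\delta^2d}/N\big). \tag{S.3}$$
Here $d/N\le2k^2/n\le2n^{-\eta}$. If $S\le\eta\log n/(12\delta\Delta)$, then $\chi^2\le\exp(2n^{-\eta/2})-1$. Power minus level is at most $\sqrt{\chi^2}/2$, which is below $3/4$ for large $n$.

*Recovery lower bound.* Take $\ell=\lceil2\varepsilon k\rceil$ and write $M=\max(\delta,\varepsilon\Delta)$. Then $d\le2+10\varepsilon\Delta/\delta\le12M/\delta$. Suppose $S\le\eta\log n/(96\delta M)$, so that $S\delta^2d\le(\eta/8)\log n$.

Condition on all coordinates of $z$ except $z_a$. Compare each of the $N$ remaining laws with the law in which $V_{a,z_a}$ is omitted from $K_z$. The means differ by $\delta$ in at most $d$ coordinates of variance one and at most one coordinate of variance $1/d$. The Kullback–Leibler divergence is thus at most $S\delta^2d$. By Fano's inequality, any estimator $\hat z_a$ satisfies
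$$\mathbb P(\hat z_a=z_a)\le\frac{S\delta^2d+\log2}{\log N}\le\frac14$$
for large $n$, because $N\ge n^\eta/2$.

Given $\hat K$, let $\hat z_a$ maximize $|\hat K\cap V_{a,t}|$ over $t$. If $\hat z_a\ne z_a$, at least $g_a$ nodes in $\bigcup_tV_{a,t}$ are misclassified. The variable $\sum_ag_a\mathbf 1\{\hat z_a=z_a\}$ has mean at most $\ell/4$. By Markov's inequality, $\operatorname{err}(\hat K,K_z)>\ell/2\ge\varepsilon k$ with probability at least $1/2$. ∎

### S4. Proof of Proposition 3.2

The effect sizes follow by averaging the noise. Take $k$ disjoint sets of $N=\lfloor n/k\rfloor-1$ nodes, avoiding $K_0$ in (b). Form $F$ by choosing one node uniformly from each.

Compare $S$ copies of $\xi$ with the mixture over $F$ of $S$ copies of $\xi+\delta\mathbf 1_F$. As in (S.3),
$$1+\chi^2\le\exp(ke^{S\delta^2}/N)=1+o(1).$$
In (b), the data are a fixed function of these vectors, with $K_1=F$. This proves the claim.

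In (a), shifting $\xi$ by $\delta\mathbf 1_F$ adds the array $H_{ij}=\delta\{\mathbf 1_F(i)+\mathbf 1_F(j)\}/2$. Every level-$\alpha$ test therefore has average power at most $\alpha+o(1)$ against $B=H$. Since $H\ge\delta\mathbf 1_{E(F)}$, a monotone test has no greater power against $B=\delta\mathbf 1_{E(F)}$. ∎

### S5. Proofs of Corollary 4.1 and Proposition 4.2

For the corollary, $\gamma_d(V_c)\ge\delta_c$ for all $d$. Apply Theorem 2.3(b) with $(\delta_c,\varepsilon\Delta_c)$ for each $c$, all on the same event. This gives the first claim.

Coverage gives $\langle B,\hat B\rangle\ge\|\hat B\|_2^2$, and maximality gives $\|\hat B\|_2^2\ge(1-\varepsilon)^2\|B^*\|_2^2$. Hence
$$\|B-\hat B\|_2^2\le\|B\|_2^2-(1-\varepsilon)^2\|B^*\|_2^2.$$
Now use $\|B\|_2^2=\|B-B^*\|_2^2+\|B^*\|_2^2$.

For the proposition, a split induced by any block has expected contrast at least $\beta(q+p-2p)$. By Hoeffding's inequality and (S.1), its contrast is below $\beta(q-p)/2$ with probability at most $\exp\{-(q-p)^2d^2/24\}\le e^{-3d\Lambda}$. Sum over at most $n^{2d}$ splits. ∎

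### S6. Proof of Theorem 4.3

We use two published results. Here $\|\cdot\|$ is the operator norm and $\kappa$ denotes absolute constants.

- Suppose $m$ i.i.d. centered Gaussian vectors have covariance of norm at most one and trace at most $t$. Their sample covariance has expected operator-norm error at most $\kappa(\sqrt{t/m}+t/m)$ (Koltchinskii and Lounici, 2017).
- For fixed symmetric $n\times n$ matrices $A_s$ with $\|\sum A_s^2\|\le v$ and independent uniform signs $\sigma_s$, we have $\mathbb P(\|\sum\sigma_sA_s\|\ge t)\le2ne^{-t^2/(2v)}$ (Tropp, 2012).

View arrays as symmetric matrices with zero diagonal. Let $\Sigma$ be the covariance operator of $W$ for the Frobenius inner product, so $\operatorname{tr}\Sigma\le n^2$. Set
$$a=\frac\varepsilon{72},\quad\theta=\delta k,\quad m=\lfloor S/4\rfloor,\quad L=\log(200n),\quad\lambda=\frac{25\theta^2}{a^2\Delta^2},\quad\mu=\frac{a^2\theta^2m}{81L}.$$
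With $u=\mathbf 1_K/\sqrt k$,
$$\|B\|_F\le\theta,\qquad\|B-\theta uu^\top\|\le a\theta,\qquad\langle B,\Sigma B\rangle\le\theta^4/\Delta^2.$$
For large $\kappa_\varepsilon$, (4.1) gives $\mu\ge\theta^2$. Each step uses fresh data and is analyzed conditionally on the earlier steps.

*Step 1: shrink noisy directions.* From $2m$ observations form $m$ differences divided by $\sqrt2$. Let $\hat\Sigma$ be their second-moment operator, and put $\Psi=\lambda(\hat\Sigma+\lambda I)^{-1}$.

Apply the first cited result to $(\Sigma+\lambda I)^{-1/2}W$, whose covariance has trace at most $n^2/\lambda$. By (4.1), with probability at least $0.99$ the error is at most $1/2$. Then $\Sigma\preceq2(\hat\Sigma+\lambda I)$, so
$$\Psi\Sigma\Psi\preceq2\lambda I. \tag{S.4}$$

Also $\|\Psi B-B\|_F^2\le\langle B,\hat\Sigma B\rangle/(4\lambda)$, which has mean at most $a^2\theta^2/100$. Thus, with probability at least $0.99$, the matrix $B'=\Psi B$ satisfies
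$$\|B'-\theta uu^\top\|\le2a\theta,\qquad\|B'\|_F\le\theta. \tag{S.5}$$

*Step 2: find a small subspace.* For $m$ new observations write $Z_s=\Psi Y^s=B'+X_s$. Put
$$R=\frac1m\sum_sZ_s^2+m\bar Z^2.$$
Let $U$ be spanned by the eigenvectors of $R$ with eigenvalues above $\mu$, and let $\Pi$ project onto $U$. Since $\Psi$ is a contraction, $\mathbb E\operatorname{tr}R\le2n^2+2m\theta^2$. With probability at least $0.99$,
$$\dim U\le200(n^2+m\theta^2)/\mu. \tag{S.6}$$

Let $R_0=m^{-1}\sum X_s^2+\mu I$ and $A_s=R_0^{-1/2}X_sR_0^{-1/2}$. Then $\sum A_s^2\preceq(m/\mu)I$. Changing the signs of the $X_s$ preserves both their law and $R_0$. The second cited result therefore gives, with probability at least $0.99$,
$$|x^\top\bar Xx|\le\sqrt{2L/(m\mu)}\;x^\top R_0x\quad\text{for all }x.$$

For a unit vector $x\perp U$ we have $x^\top Rx\le\mu$. Hence $\|\bar Zx\|\le\sqrt{\mu/m}$ and $x^\top R_0x\le2\mu+2\theta^2+\mu\le5\mu$. It follows that
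$$x^\top B'x\le(1+5\sqrt2)\sqrt{L\mu/m}\le a\theta.$$
By (S.5), $\langle u,x\rangle^2\le3a$. Thus $\|\Pi u\|^2\ge1-3a$.

*Step 3: estimate within the subspace.* Let $Z'=B'+X'$ be the mean of $\Psi Y^s$ over $m$ further observations. Let $v$ maximize $v^\top Z'v$ over unit vectors in $U$, and output
$$\hat K=\{i:|v_i|>1/(2\sqrt k)\}.$$
If $U=\{0\}$, output the empty set.

By (S.4), $x^\top X'x$ is Gaussian with variance at most $2\lambda/m$ for each unit $x$. Take a union bound over a $1/4$-net of the unit sphere of $U$, of size at most $9^{\dim U}$. With probability at least $0.99$,
$$\|\Pi X'\Pi\|^2\le\frac{\kappa\lambda\dim U}m\le\frac{\kappa'\theta^2L}{a^4\Delta^2}\Big(\frac{n^2}{\theta^2m^2}+\frac1m\Big)\le a^2\theta^2,$$
by (S.6) and (4.1).

Thus $|x^\top Z'x-\theta\langle u,x\rangle^2|\le3a\theta$ for all unit $x\in U$. Comparing $v$ with $\Pi u/\|\Pi u\|$ gives $\langle u,v\rangle^2\ge1-9a$, so $\min_\pm\|v\pm u\|^2\le18a$. Each misclassified node contributes at least $1/(4k)$ to this squared distance. Hence $\operatorname{err}(\hat K,K)\le72ak=\varepsilon k$. The five exceptional events have total probability at most $0.05$. ∎
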